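# Gradient Flow in Deep Residual Neural Networks without a small-loss assumption: cluster collapse and a counter-example to generic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient flow for infinitely deep Residual Networks whose residual terms belong to a *Reproducing Kernel Hilbert Space (RKHS)*. Barboni proved convergence to a zero-loss parameter when the initial loss is small, and conjectured convergence for a dense set of data. We first remove the smallness assumption. For all data and all initializations, the loss tends to the within-cluster variance of a partition of the labels. For distinct inputs and distinct labels, the parameter either converges at a linear rate or goes to infinity.

We then disprove the conjecture in every dimension $d\ge2$ and for every number $N\ge2$ of data points. Under an explicit inequality on the second derivatives of a translation-invariant matrix-valued kernel, there is an open set of data on which all outputs collapse to the mean label. This happens for a curl-free Gaussian kernel, and for Sobolev spaces with an equivalent norm.

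**Keywords:** Residual Networks, Neural ODE, Gradient flow, Polyak-Lojasiewicz inequalities, Matrix-valued kernels

## 1 Introduction

In the limit of infinite depth, a Residual Network moves each input along an ODE $\dot z=v_t(z)$, $t\in[0,1]$ [7]. In the *RKHS-FlowResNet* model of [1], each $v_t$ belongs to an RKHS $V$. The control $v$ is trained by gradient flow on the unregularized quadratic loss $L$.

**Local convergence.** Theorem 5.2 of [1] states that, for an admissible and universal $V$, the flow started at $v^0=0$ converges linearly to zero loss if $L(v^0)$ is small enough. Barboni, Peyré and Vialard [2] extended this to gradient descent and enforced the smallness condition by rescaling or lifting the data. They left the large-loss case open. Convergence theorems for trained hidden layers [12], mean-field ResNets [3] and Transformers [4] also need a small initial loss.

**Large losses.** The results of [9, 11, 14] concern regularized losses. Gassiat and Suciu [10] prove global convergence without regularization for elliptic control systems. The present system loses ellipticity when two points approach each other.

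Following Bartlett, Helmbold and Long [5], Section 8 of [1] gives a symmetric linear example where training fails, and observes that a small perturbation of the target restores convergence. This led to the following statement.

**Conjecture 1 ([1], generic convergence).** *For a dense set of data in $(\mathbb R^d)^N\times(\mathbb R^d)^N$, the gradient flow of the RKHS-FlowResNet model started at $v^0=0$ converges to a parameter with zero loss.*

Flows on the line preserve order, so the question concerns $d\ge2$, where distinct inputs can always be sent to distinct labels. I know of no earlier proof or disproof. Collapse has recently been studied for continuous normalizing flows [6], which is a different training problem.

### 1.1 Contributions

Theorem 3.1 replaces the local convergence theorem by a statement valid for any initial loss. It shows that training can only fail by merging groups of outputs at the means of their labels.

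Theorem 4.1, the main result, shows that this failure can persist under all small perturbations of the inputs, the labels and the initialization. Conjecture 1 is therefore false, even for $V=H^m(\mathbb R^d,\mathbb R^d)$ with a kernel uniformly as close as desired to the usual one (Corollary 4.1).

The kernels in Theorem 4.1 are matrix-valued and anisotropic, as the framework of the conjecture allows. I do not settle the restriction of the conjecture to scalar kernels $k\,I_d$. For compactly supported radial kernels and $d\ge3$, Corollary 3.1 proves a weaker version in which the bandwidth may depend on the data.

## 2 The RKHS model

Let $V$ be an RKHS of vector fields on $\mathbb R^d$, with kernel $K$. We write $C^m_b$ for the functions with bounded continuous derivatives up to order $m$.

**Assumption 2.1 (Admissibility).** *$V\subset C_b^1$, and $\|v\|_\infty+\|Dv\|_\infty\le\kappa\|v\|_V$ for all $v\in V$.*

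**Assumption 2.2 (Universality).** *The block matrix $\mathbb K(z)=(K(z^i,z^j))_{i,j}$ is positive definite whenever the points $z^i$ are distinct.*

In [1], the least eigenvalue of $\mathbb K(z)$ is also assumed to be bounded below in terms of the separation of the points. We do not need this, but our counter-examples satisfy it.

**Definition 2.1 (RKHS-FlowResNet [1]).** *Given data $x,y\in(\mathbb R^d)^N$ and a control $v\in L^2([0,1],V)$, set*
$$\dot z^i=v_t(z^i),\quad z^i(0)=x^i,\qquad F(v)=(z^i(1))_{i\le N},\qquad L(v)=\tfrac12|F(v)-y|^2 .$$

A dot always denotes the derivative in the layer $t$. Put $G(z,p)=\sum_iK(\cdot,z^i)p^i$, so that $\|G(z,p)\|_V^2=p^\top\mathbb K(z)p$. The adjoint method [1, Lemma 5.1] gives
$$(DF(v)^*r)_t=G(z(t),p(t)),\qquad \dot p^i=-Dv_t(z^i)^\top p^i,\quad p(1)=r. \tag{1}$$
The gradient flow, with training time $\tau\ge0$, is thus
$$\partial_\tau v_t=G(z(t),p(t)),\qquad p^i(1)=y^i-z^i(1). \tag{2}$$
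Its solutions satisfy
$$\int_0^\infty\|\nabla L(v^\tau)\|_{L^2}^2\,d\tau\le L(v^0),\qquad \|v^\tau-v^0\|_{L^2}\le\sqrt{\tau L(v^0)}. \tag{3}$$
If $V\hookrightarrow C^2_b$, then $\nabla L$ is Lipschitz on bounded sets, and (2) has a unique global solution. Under Assumption 2.1 alone, the results below apply to any global solution.

## 3 Gradient flow with arbitrary initial loss

### 3.1 Convergence result

For a partition $\mathcal P$ of $\{1,\dots,N\}$, let $y_{\mathcal P}$ be obtained from $y$ by replacing each label with the mean of its block. Put $\ell_{\mathcal P}=\frac12|y-y_{\mathcal P}|^2$.

**Theorem 3.1 (Global alternative).** *Under Assumptions 2.1 and 2.2, the following hold for all data and all $v^0\in L^2([0,1],V)$.*

1. *There is a partition $\mathcal P$ such that $L(v^\tau)\to\ell_{\mathcal P}$.*
2. *There is a set $E$ with $\int_E\frac{d\tau}{1+\tau}<\infty$ such that the distance from $F(v^\tau)$ to $\{y_{\mathcal Q}:\ell_{\mathcal Q}=\ell_{\mathcal P}\}$ tends to $0$ as $\tau\to\infty$ outside $E$. For almost every $y$, this set is the single point $y_{\mathcal P}$.*
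3. *Suppose the inputs are distinct and the labels are distinct. If $\ell_{\mathcal P}=0$, then $v^\tau$ converges and $L(v^\tau)\le Ce^{-\mu\tau}$ for some $C,\mu>0$. If $\ell_{\mathcal P}>0$, then $\|v^\tau\|_{L^2}\to\infty$.*

**Corollary 3.1 (Small bandwidth).** *Let $d\ge3$ and $K(x,x')=k(|x-x'|/\sigma)I_d$, where $k(|\cdot|)$ is a nonzero $C^4$ positive definite function supported in the unit ball. For an open set of data of full measure, there is $\sigma_0>0$ depending on the data such that, for all $\sigma<\sigma_0$, the flow started at $0$ converges linearly to zero loss.*

*Proof.* The Fourier transform of $k(|\cdot|)$ is analytic, hence positive almost everywhere, so the kernel is universal. Let $D_i$ be the line through $x^i$ and $y^i$. As $d\ge3$, the number $\sigma_0=\min_{i\ne j}\operatorname{dist}(D_i,D_j)$ is positive on an open set of full measure.

Let $v^{(i)}$ be the flow for the single pair $(x^i,y^i)$. It converges linearly by Theorem 3.1 with $N=1$. By uniqueness, it is equivariant under the isometries fixing $D_i$ pointwise. Its trajectories therefore stay on $D_i$, and by (2) it vanishes at distance at least $\sigma$ from $D_i$. For $\sigma<\sigma_0$, the sum $\sum_iv^{(i)}$ thus solves (2). □

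### 3.2 A degenerate Polyak-Lojasiewicz property

The constants in [1] decay exponentially in $\|v\|_{L^2}$. Using only the last layers gives a decay of order $1/\|v\|_{L^2}$. Bounds of this form, and the length estimate in Section 3.3, come from the continuation method [8] and from [10, Proposition 2.2 and Corollary 2.5]. Here we keep track of the factor that degenerates at collisions.

**Property 3.1.** *There is $c_0>0$, depending only on $\kappa$ and $N$, such that for all $v$ and all $r\neq0$,*
$$\|DF(v)^*r\|_{L^2}\ge c_0\,\frac{\|G(F(v),r)\|_V^2}{|r|\,(1+\|v\|_{L^2})}. \tag{4}$$

*Proof.* By homogeneity take $|r|=1$, and put $g=\|G(F(v),r)\|_V$. The reproducing property gives
$$\|G(z,p)\|_V\le\kappa\sum_i|p^i|,\qquad \|G(z,p)-G(z',p)\|_V\le\kappa\sum_i|z^i-z'^i||p^i|. \tag{5}$$
Let $\omega(t)=\int_t^1\|v_{t'}\|_Vdt'\le\sqrt{1-t}\,\|v\|_{L^2}$. We have $|z^i(t)-z^i(1)|\le\kappa\omega(t)$ and $|p^i(t)-r^i|\le e^{\kappa\omega(t)}-1$. Hence there is $C_0\ge\kappa\sqrt N\ge g$ such that
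$$\|G(z(t),p(t))\|_V\ge g-C_0\,\omega(t)\quad\text{whenever }\omega(t)\le1.$$
This norm is at least $g/2$ when $\sqrt{1-t}\le g/(2C_0(1+\|v\|_{L^2}))$. Integrating its square over these layers gives (4), with $c_0=1/(4C_0)$. □

### 3.3 Proof of Theorem 3.1

Let $g(z)=\|G(z,y-z)\|_V$, which is continuous by (5). Group the indices $i$ according to the value of $z^i$. By universality, $g(z)=0$ exactly when the residuals $y^i-z^i$ sum to zero in each group. So every zero of $g$ has the form $y_{\mathcal P}$.

The outputs stay in a compact ball, and (3) and (4) give
$$\int_0^\infty\frac{g(F(v^\tau))^4}{1+\tau}\,d\tau<\infty.$$
Choose $\tau_n$ so that the part of this integral beyond $\tau_n$ is at most $2^{-n}n^{-4}$. Put $E=\bigcup_n\{\tau\ge\tau_n:g(F(v^\tau))>1/n\}$. Then $\int_Ed\tau/(1+\tau)\le1$, and $g(F(v^\tau))\to0$ outside $E$.

Every limit point of the outputs outside $E$ is therefore some $y_{\mathcal Q}$. Since the loss is monotone, $\ell_{\mathcal Q}=\lim L(v^\tau)$. Distinct partitions give distinct quadratic forms $y\mapsto\ell_{\mathcal P}$, whose values differ almost everywhere. This proves 1 and 2.

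Suppose $\ell_{\mathcal P}=0$. Then $F(v^\tau)\to y$, so the least eigenvalue of $\mathbb K(F(v^\tau))$ is bounded below for large $\tau$. Put $\Lambda(\tau)=1+\|v^0\|_{L^2}+\int_0^\tau\|\nabla L\|_{L^2}$. For large $\tau$, (4) gives $\|\nabla L\|_{L^2}\ge c\sqrt L/\Lambda$ with $c>0$, and hence
$$-\partial_\tau\sqrt L=\frac{\|\nabla L\|_{L^2}^2}{2\sqrt L}\ge\frac c2\,\partial_\tau\log\Lambda .$$
Thus $\Lambda$ is bounded. The trajectory has finite length, and $\partial_\tau L\le-\mu L$ for large $\tau$.

Suppose $\ell_{\mathcal P}>0$, and fix $R>1$. By Grönwall's lemma, the outputs of controls with $\|v\|_{L^2}\le R$ lie in a compact set of configurations of distinct points. By (4), $\|\nabla L\|_{L^2}\ge c_R>0$ whenever the trajectory is in this ball. It therefore spends a finite time there, and each crossing from radius $R-1$ to radius $R$ lowers the loss by at least $c_R$. So eventually $\|v^\tau\|_{L^2}>R-1$. □

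## 4 Failure of generic convergence

### 4.1 Stable collapse result

**Assumption 4.1 (Transverse domination).** *The kernel is translation invariant, $K(x,x')=K(x-x')$, with $K\in C^6_b$. It satisfies $K(Rx)=RK(x)R$ for every diagonal matrix $R$ with entries $\pm1$. The numbers*
$$\alpha_j=-\partial_1\partial_jK_{1j}(0),\qquad \xi_j=-\partial_1^2K_{jj}(0),\qquad \eta_j=-\partial_j^2K_{11}(0)$$
*satisfy $\alpha_1>0$ and*
$$2\sqrt{\xi_j\eta_j}<3\alpha_j-\alpha_1\qquad(2\le j\le d). \tag{6}$$

For such a kernel, $V\hookrightarrow C^3_b$. For multi-indices of order at most $3$, the functionals $v\mapsto\partial^\mu v_k(0)$ and $v\mapsto\partial^{\mu'}v_l(0)$ have inner product $(-1)^{|\mu'|}\partial^{\mu+\mu'}K_{kl}(0)$. Put $k_j=K_{jj}(0)$ and $\beta_j=\partial_1^2\partial_j^2K_{11}(0)$. Then $\xi_j,\eta_j,k_j,\beta_j\ge0$, and Cauchy-Schwarz gives
$$\alpha_j^2\le\xi_j\eta_j,\qquad \alpha_j^2\le k_j\beta_j. \tag{7}$$
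With (6), this shows that $\alpha_j>\alpha_1$ for $j\ge2$, and that all these numbers are positive.

**Theorem 4.1 (Stable collapse).** *Let $d\ge2$, $N\ge2$, and let $V$ satisfy Assumption 4.1. There are a nonempty open set $\mathcal U$ of data, with distinct inputs and distinct labels, and a neighborhood $\mathcal W$ of $0$ in $C([0,1],V)$, with the following property. For all $(x,y)\in\mathcal U$ and $v^0\in\mathcal W$, as $\tau\to\infty$,*
$$z^i(1)\to\bar y:=\frac1N\sum_ly^l\quad\text{for every }i,\qquad L(v^\tau)\to\frac12\sum_i|y^i-\bar y|^2>0,$$
*and $\|v^\tau\|_{L^2}$ is of exact order $\log\tau$. The set $\mathcal U$ can be chosen so that $L(0)$ is arbitrarily small on it.*

**Corollary 4.1.** *For all $d\ge2$ and $N\ge2$, Conjecture 1 fails for the following admissible and universal spaces.*

1. *The RKHS of the curl-free Gaussian kernel*
$$K_\Gamma(x)=-\nabla^2\exp\Big(-\tfrac12x_1^2-\tfrac\Gamma2\sum_{j\ge2}x_j^2\Big),\qquad\Gamma>3.$$
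2. *The Sobolev space $H^m(\mathbb R^d,\mathbb R^d)$, $m>d/2+3$, with a suitable equivalent translation-invariant norm. Its kernel can be taken arbitrarily close to the usual one in the uniform norm.*

*Proof.* The construction of curl-free kernels by differentiation is classical, see [13]. We have $K_\Gamma(x)=\mathbb E[\omega\omega^\top\cos(\omega\cdot x)]$ with $\omega\sim\mathcal N(0,\operatorname{diag}(1,\Gamma,\dots,\Gamma))$. Thus $\alpha_1=3$ and $\alpha_j=\xi_j=\eta_j=\Gamma$ for $j\ge2$, so (6) reads $\Gamma>3$.

Moreover $p^\top\mathbb K(z)p=\mathbb E|\sum_l(\omega\cdot p^l)e^{\mathrm i\omega\cdot z^l}|^2$. This is positive for distinct points and $p\neq0$, because distinct exponentials are linearly independent over polynomials. The bound is uniform for a given separation. Indeed, along a subsequence, separated configurations split into groups that converge up to translation and move infinitely far apart. The limit of $\mathbb K$ is then block diagonal and positive definite.

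For 2, let $\psi I_d$ be the usual kernel, with $\hat\psi$ proportional to $(1+|\omega|^2)^{-m}$. Take $K=\psi I_d+\sigma K_\Gamma(\cdot/\sigma)$. Its Fourier transform lies between $\hat\psi I_d$ and $C_\sigma\hat\psi I_d$, so its RKHS is $H^m$ with an equivalent norm. Its coefficients $\alpha_j,\xi_j,\eta_j$ are $\sigma^{-1}$ times those of $K_\Gamma$, plus $O(1)$. Hence (6) holds for small $\sigma$. □

**Remark 4.1.** For universal $V$, the data in $\mathcal U$ can be interpolated. Since $d\ge2$, there is a smooth collision-free path $z(t)$ from $x$ to $y$. The control $v_t=G(z,\mathbb K(z)^{-1}\dot z)$ has zero loss.

**Remark 4.2 (Idea of the proof).** The inputs lie near the first axis, and the labels lie near it in the opposite order. Training first builds a field that contracts this axis. As $\alpha_j>\alpha_1$, the same field contracts the other directions faster, which keeps the point cloud from turning around. We must show that two perturbations stay small relative to this growing field: a tilt of its axes, and a layer-dependent shift of its center. Each is controlled by an energy estimate.

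### 4.2 A trapping property

Multiplying $K$ by a positive constant only rescales training time and the norm, so assume $\alpha_1=1$. Put
$$M=\operatorname{diag}(\alpha_1,\dots,\alpha_d),\qquad \nu_j=\alpha_j-1,\qquad u(x)=\partial_1K(x)e_1 .$$
The kernel is even and has symmetric values. By reflection symmetry, $\partial^\mu K_{kl}(0)$ vanishes unless each coordinate occurs an even number of times among $\mu,k,l$. In particular $K(0)=\operatorname{diag}(k_j)$, $u(0)=0$, $Du(0)=-M$ and $D^2u(0)=0$.

At each training time, let $c$ solve $\dot c=v_t(c)$, $c(0)=0$. Define
$$\delta^i=z^i-c,\qquad P=\sum_ip^i,\qquad f=-\sum_ip^i(1)\cdot\delta^i(1),\qquad s=\int_0^\tau f,\qquad S=1+s,$$
$$w_t=v_t-s\,u(\cdot-c(t)),\qquad n(t)=\|w_t\|_{C^3_b}.$$

Fix distinct nonzero reals $\theta_1,\dots,\theta_N$ with sum zero. All constants below depend only on $K$ and $\theta$, and $\varepsilon>0$ is small in terms of them. At $\tau=0$ we require
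$$|x^i-\varepsilon^3\theta_ie_1|<\varepsilon^5,\quad |y^i+\varepsilon\theta_ie_1|<\varepsilon^3,\quad \sup_tn(t)<\varepsilon^2,\quad |P(1)|<\varepsilon^2f. \tag{8}$$
These conditions are open. They hold for $x^i=\varepsilon^3\theta_ie_1$, $y^i=-\varepsilon\theta_ie_1$, $v^0=0$, where $P(1)=0$ and $f>0$. Let $\mathcal U\times\mathcal W$ be a product neighborhood on which they hold. By (2), $\tau\mapsto v^\tau$ is then $C^1$ with values in $C([0,1],V)$.

For functions of $t$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(0,1)$. We use the norm
$$[g]=\|g\|_\infty+\sqrt S\,\|g\|,$$
which depends on the training time. We write $g=O_*(A)$ when $[g]\le CA$. Three elementary rules hold for $s\ge0$.

- **(R1)** $[gg']\le[g][g']$ and $|\langle g,g'\rangle|\le[g][g']/S$.
- **(R2)** If $\frac d{dt}|g|\le(1-\lambda s)|g|+|q|$ for a fixed $\lambda>0$, then
$$[g]\le C\big(|g(0)|+\|q\|/\sqrt S\big)\le C\big(|g(0)|+[q]/S\big).$$
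Indeed, $|g(t)|\le Ce^{-\lambda St}|g(0)|+C\int_0^te^{-\lambda S(t-t')}|q(t')|dt'$, and we apply the Cauchy-Schwarz and Young inequalities. The same holds on subintervals, and backward from $t=1$.
- **(R3)** If $[g]\le A$ at each value $s'\in[0,s]$, then $[\int_0^sg\,ds']\le A\int_0^s\sqrt{S/(1+s')}\,ds'\le2AS$.

**Property 4.1 (Trapping).** *For small $\varepsilon$, condition (8) implies that for all $\tau\ge0$,*
$$s\ge0,\qquad [n]\le\varepsilon S,\qquad |P(1)|\le\varepsilon f. \tag{9}$$

### 4.3 Proof of Property 4.1

In the next three lemmas we assume (8), and assume (9) on an interval $[0,\tau^*]$. The constants do not depend on $\tau^*$. Put
$$\rho(t)=\varepsilon^3e^{-st/2},\qquad X(t)=Dw_t(c(t)).$$
Then $[\rho]\le C\varepsilon^3$, $[X]\le C\varepsilon S$, $\|v_t\|_{C^3_b}\le CS$, and
$$Dv_t(c+x)=-sM+X+O(S|x|). \tag{10}$$

The first lemma is an invariant cone argument.

**Lemma 4.1 (Alignment).** *We have*
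$$|\delta^i|\le C\rho,\qquad p^i(1)=-\varepsilon\theta_ie_1+O(\varepsilon^3),\qquad 0<f\le C\rho(1),\qquad C^{-1}f\le\sum_i|p^i||\delta^i|\le Cf.$$
*There are $a,b:[0,1]\to e_1^\perp$, with $[a]+[b]\le C\varepsilon$ and $|a(0)|+|b(1)|\le C\varepsilon^2$, such that*
$$Q:=-\frac1f\sum_ip^i(\delta^i)^\top=e_1e_1^\top+e_1a^\top+be_1^\top+O_*(\varepsilon^2), \tag{11}$$
*and, for $j\ge2$,*
$$\dot a_j+s\nu_ja_j=X_{j1}+O_*(\varepsilon^2S),\qquad -\dot b_j+s\nu_jb_j=X_{1j}+O_*(\varepsilon^2S). \tag{12}$$

*Proof.* By (10), $\dot\delta^i=(-sM+B^i)\delta^i$ with $B^i=X+O(S|\delta^i|)$. While $|\delta^i|\le\varepsilon$, this gives $\frac d{dt}|\delta^i|\le(1-s/2)|\delta^i|$. So $|\delta^i|\le C\rho$ on all of $[0,1]$.

Since $|p^i(1)|\le\sqrt{2L(v^0)}\le C$, we get $|f|\le C\rho(1)$. The estimate of $p^i(1)$ now follows from (8), (9) and the identity
$$p^i(1)=y^i-\bar y+\frac1NP(1)+\frac1N\sum_l\delta^l(1)-\delta^i(1). \tag{13}$$

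Write $\delta^i=\delta^i_1(e_1+a^i)$ and $p^i=p^i_1(e_1+b^i)$, with $a^i,b^i\perp e_1$. Then $a^i(0)$ and $b^i(1)$ are $O(\varepsilon^2)$. As long as $|a^i|\le1$,
$$\begin{aligned}\dot a^i_j&=-s\nu_ja^i_j+(B^i(e_1+a^i))_j-a^i_j\,(B^i(e_1+a^i))_1\\&=-s\nu_ja^i_j+X_{j1}+O(S\rho+\varepsilon S|a^i|).\end{aligned}$$
Since $\nu_j>0$, (R2) gives $|a^i|\le C\varepsilon$. The equation therefore holds on $[0,1]$, with $[a^i]\le C\varepsilon$, and $a^i$ satisfies the first equation of (12). The same argument, run backward on $-\dot p^i=(-sM+X+O(S\rho))^\top p^i$, treats $b^i$.

The first coordinates $\delta^i_1$ and $p^i_1$ never vanish, so they keep opposite signs. Hence
$$f^i(t):=-p^i\cdot\delta^i=-p^i_1\delta^i_1(1+a^i\cdot b^i)$$
is positive and comparable to $|p^i||\delta^i|$. In $\dot f^i$, the terms containing $-sM+X$ cancel, leaving $\dot f^i=O(S\rho)f^i$. Since $\int_t^1S\rho\le C\rho(t)$, we obtain $f^i(t)=f^i(1)(1+O(\rho(t)))$.

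Finally, let $a$ and $b$ be the averages of the $a^i$ and $b^i$ with weights $f^i(1)/f$. These weights are positive, sum to one, and do not depend on $t$. This gives (11) and (12). □

As $f>0$, we may use $s$ as training time, with $\partial_s=f^{-1}\partial_\tau$. Put
$$\pi=P/f,\qquad h=\partial_sc,\qquad T_j(t)=\partial_1\partial_j(w_t)_1(c(t)),\qquad \Sigma_j=\begin{pmatrix}\xi_j&\alpha_j\\ \alpha_j&\eta_j\end{pmatrix}.$$

**Lemma 4.2 (Linearized dynamic).** *We have $[\pi]+S[h]\le C\varepsilon$ and $h(0)=0$. For every $j$,*
$$\dot\pi_j-s\alpha_j\pi_j=T_j+O_*(\varepsilon^2S),\qquad \dot h_j+s\alpha_jh_j=k_j\pi_j+O_*(\varepsilon^2), \tag{14}$$
$$\partial_sT_j=s\beta_jh_j-\alpha_j\pi_j+O_*(\varepsilon^2). \tag{15}$$
*For $j\ge2$,*
$$\partial_s\binom{X_{j1}}{X_{1j}}=-\Sigma_j\binom{b_j}{a_j}+O_*(\varepsilon^2). \tag{16}$$
*Moreover,*
$$f\,\partial_s\pi(1)=-Nh(1)+O(\varepsilon^2/S),\qquad f+s|\partial_sf|=O(\varepsilon^2), \tag{17}$$
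$$\big[\,\|\partial_sw_t\|_{C^3_b}\big]\le C\big([a]+[b]+[\pi]+S[h]+\varepsilon^2\big). \tag{18}$$

*Proof.* Sum the adjoint equations and expand $Dv_t(z^i)$ around $c$. Since $D^2v_t(c)=D^2w_t(c)$,
$$\dot\pi_j=\big((sM-X^\top)\pi\big)_j+\sum_{k,l}\partial_j\partial_l(w_t)_k(c)\,Q_{kl}+O(S\rho).$$
As $|\pi(1)|\le\varepsilon$, (R2) gives $[\pi]\le C\varepsilon$. With (11), this yields the first equation of (14).

Next expand $(\partial_sv_t)(c+x)=f^{-1}\sum_iK(x-\delta^i)p^i$ in $\delta^i$. Up to $O(\rho)$ in $C^3_b$, it equals $K(x)\pi+\sum_l\partial_lK(x)Qe_l$. By (11),
$$(\partial_sv_t)(c+\cdot)=u+K\pi+(a\cdot\nabla)Ke_1+\partial_1K\,b+r_t,\qquad \|r_t\|_{C^3_b}=O_*(\varepsilon^2). \tag{19}$$
Differentiating $\dot c=v_t(c)$ in $s$, and using $DK(0)=0$, gives
$$\dot h=(-sM+X)h+K(0)\pi+O_*(\varepsilon^2).$$
By (R2), $[h]\le C\varepsilon/S$. The second equation of (14) follows.

By the definition of $w$,
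$$(\partial_sw_t)(c+\cdot)=s\,Du\,h+K\pi+(a\cdot\nabla)Ke_1+\partial_1K\,b+r_t .$$
This proves (18). Take its first and second derivatives at $0$ and use the parity rule of Section 4.2. This gives the main terms of (16) and (15). The motion of the evaluation point $c$ adds $O(n|h|)=O_*(\varepsilon^2)$.

It remains to prove (17). The function $\zeta^i=\partial_s\delta^i$ vanishes at $t=0$ and solves
$$\dot\zeta^i=Dv_t(z^i)\zeta^i+\big(Dv_t(z^i)-Dv_t(c)\big)h+(\partial_sv_t)(z^i)-(\partial_sv_t)(c).$$
By (10) and (19), $\frac d{dt}|\zeta^i|\le(1-s/2)|\zeta^i|+C\rho$, so $|\zeta^i(1)|\le C\rho(1)$. Since $\partial_sp^i(1)=-h(1)-\zeta^i(1)$, we get
$$\partial_sP(1)=-Nh(1)+O(\rho(1)),\qquad \partial_sf=O(\rho(1)).$$
Now use $f\partial_s\pi(1)=\partial_sP(1)-\pi(1)\partial_sf$ and $S\rho(1)\le C\varepsilon^3$. □

**Lemma 4.3 (Energy estimates).** *We have $[a]+[b]+[\pi]+S[h]\le C\varepsilon^{3/2}$.*

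*Proof.* We use twice the following fact, obtained by integrating $\partial_s(s^{-\gamma}\mathcal E)$. If $0\le\gamma<1$ and $\mathcal E=O(s)$ as $s\to0$, then
$$\partial_s\mathcal E\le\gamma\,\frac{\mathcal E}s+C\varepsilon^3\quad\Longrightarrow\quad \mathcal E\le\frac{C\varepsilon^3s}{1-\gamma}. \tag{20}$$

**Part 1: the tilt.** Fix $j\ge2$ and drop this index. Set
$$Y=-\int_0^s\binom ba\,ds',\qquad \binom UW=\Sigma Y,\qquad \mathcal E=\langle Y,\Sigma Y\rangle .$$
The matrix $\Sigma$ is positive semidefinite by (7). By (8), (16) and (R3), $(U,W)$ differs from $(X_{j1},X_{1j})$ by $O_*(\varepsilon^2S)$. Hence (12) becomes
$$U=\dot a+s\nu a+O_*(\varepsilon^2S),\qquad W=-\dot b+s\nu b+O_*(\varepsilon^2S). \tag{21}$$
The boundary terms $a(0)b(0)$, $a(1)b(1)$ and $a(0)^2$ are $O(\varepsilon^3)$. Integration by parts and (R1) give
$$\langle U,b\rangle=\langle W,a\rangle+O(\varepsilon^3),\qquad \langle U,a\rangle\ge s\nu\|a\|^2-C\varepsilon^3 .$$
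With $\chi=\sqrt{\eta/\xi}$, it follows that
$$\begin{aligned}\partial_s\mathcal E&=-2\langle U,b\rangle-2\langle W,a\rangle\\&\le-4\chi s\nu\|a\|^2-4\langle W-\chi U,a\rangle+C\varepsilon^3\\&\le\frac{\|W-\chi U\|^2}{\chi s\nu}+C\varepsilon^3 .\end{aligned}$$
Cauchy-Schwarz for the form $\Sigma$, applied to $(-\chi,1)$ and $Y$, gives
$$\|W-\chi U\|^2\le(\chi^2\xi-2\chi\alpha+\eta)\,\mathcal E=2\chi(\sqrt{\xi\eta}-\alpha)\,\mathcal E .$$
So (20) applies with $\gamma=2(\sqrt{\xi\eta}-\alpha)/(\alpha-1)$. The condition $\gamma<1$ is exactly (6). Thus $\|U\|^2+\|W\|^2\le C\mathcal E\le C\varepsilon^3S$. By (21) and (R2), $[a]+[b]\le C\varepsilon^{3/2}$.

**Part 2: the center.** Fix $j\ge1$ and drop this index. Set
$$Z=\int_0^s(s'\beta h-\alpha\pi)\,ds',\qquad \mathcal E=\|Z\|^2+\frac\beta N\,sf\,\pi(1)^2 .$$
By (8), (14), (15) and (R3),
$$Z=\dot\pi-s\alpha\pi+O_*(\varepsilon^2S). \tag{22}$$
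Integrate by parts, using $h(0)=0$ and the second equation of (14). This gives
$$s\langle Z,h\rangle=s\,\pi(1)h(1)-sk\|\pi\|^2+O(\varepsilon^3).$$
By (17),
$$\partial_s\big(sf\pi(1)^2\big)=-2Ns\,\pi(1)h(1)+O(\varepsilon^3).$$
The terms in $\pi(1)h(1)$ therefore cancel in $\partial_s\mathcal E$, and
$$\partial_s\mathcal E=-2sk\beta\|\pi\|^2-2\alpha\langle Z,\pi\rangle+O(\varepsilon^3)\le\frac{\alpha^2}{2k\beta}\,\frac{\|Z\|^2}s+C\varepsilon^3 .$$
By (7), we may apply (20) with $\gamma=1/2$. So $\|Z\|\le C\varepsilon^{3/2}\sqrt S$. From (22) and (R2),
$$\pi(t)=e^{-s\alpha(1-t)}\pi(1)+O_*(\varepsilon^{3/2}). \tag{23}$$
Inserting this into the equation for $h$ gives
$$h(1)=\vartheta\,\pi(1)+O(\varepsilon^{3/2}/S),\qquad \vartheta=k\int_0^1e^{-2s\alpha t}dt\ge\frac1{CS}.$$
Thus (17) reads
$$f\,\partial_s\pi(1)=-N\vartheta\,\big(\pi(1)+O(\varepsilon^{3/2})\big).$$
So $|\pi(1)|$ decreases whenever it exceeds a fixed multiple of $\varepsilon^{3/2}$. It starts below $\varepsilon^2$, hence stays $O(\varepsilon^{3/2})$. Now (23) gives $[\pi]\le C\varepsilon^{3/2}$, and (14) with (R2) gives $S[h]\le C\varepsilon^{3/2}$. □

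*Proof of Property 4.1.* By (8) and continuity, (9) holds for small $\tau$. Suppose it holds on $[0,\tau^*]$. Lemma 4.1 gives $f>0$ there. Lemma 4.3, together with (8), (18) and (R3), gives
$$[n]\le C\varepsilon^{3/2}S,\qquad |P(1)|\le C\varepsilon^{3/2}f .$$
If $C\sqrt\varepsilon<1$, then (9) extends beyond $\tau^*$ by continuity. The conditions (9) are closed, so they hold for all $\tau$. □

### 4.4 Proof of Theorem 4.1

Fix $\varepsilon$ small enough for Property 4.1. By (8), the inputs are distinct, the labels are distinct, and $L(0)=O(\varepsilon^2)$.

The proof of Lemma 4.1 shows that $\frac d{dt}\log|\delta^i_1|=-s+O(n+S\rho)$. Also $\int_0^1n\le\|n\|\le\varepsilon\sqrt S$. Since $f$ is comparable to $\varepsilon\sum_i|\delta^i(1)|$, we obtain
$$\frac{ds}{d\tau}=f=\varepsilon^4e^{-s+O(\sqrt S)}.$$
Hence $s\to\infty$ and $s\sim\log\tau$. It follows that $\delta^i(1)\to0$ and $P(1)\to0$. By (13), $z^i(1)=y^i-p^i(1)\to\bar y$, which also gives the limit of the loss.

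Finally, (10) gives $\kappa\|v_t\|_V\ge s-C\varepsilon S$. In the other direction, (2) and (5) give
$$\|\partial_\tau v_t\|_V\le\kappa\Big(|P|+\sum_i|p^i||\delta^i|\Big)\le Cf .$$
So $\|v^\tau\|_{L^2}$ has exact order $s$, that is, order $\log\tau$. □

## 5 Conclusion

Without any smallness assumption, gradient flow on the RKHS model either interpolates the data or merges groups of outputs at their mean labels. Admissibility and universality do not make the second outcome exceptional: under condition (6), it occurs on an open set of data and initializations. A proof of generic convergence must therefore use the inner product of $V$, and not only the functions that $V$ contains.

**Open questions and further work**

◇ *Scalar and isotropic kernels.* For $j\ge2$, scalar kernels have $\alpha_j=0$, and rotation-equivariant kernels have $\alpha_j\le\alpha_1$. Neither class satisfies (6), and generic convergence for them at a fixed bandwidth remains open.

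◇ *Exceptional times.* I do not know whether the set $E$ in Theorem 3.1 can always be taken empty.
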